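# Learning Bayesian Networks in Wasserstein Distance: Exact Minimax Rates under Lipschitz Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a Bayesian network can be learned in $1$-Wasserstein distance when its conditional distributions are Wasserstein–Lipschitz in the parent values. For graphs without unshielded colliders, Bartl and Eckstein proved an upper bound governed by the dimension of a node and its parents. They left its sharpness open, even for two nodes. We determine the minimax risk up to constant factors, logarithms included, for every directed acyclic graph and all node dimensions. The local exponent is optimal when it is attained at a vector-valued node. At scalar nodes it can be improved, and the correct exponent depends on the whole ancestral graph through a minimum cut. For example, a real-valued Markov chain of length $K\ge3$ is learned from $n$ trajectories at the rate $n^{-(K-1)/(3K-4)}$, where the earlier bound was $n^{-1/3}$. The rate is attained by an estimator built from linear programs.

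**Keywords:** Bayesian networks, Wasserstein distance, minimax rates, structured generative models, Lipschitz kernels, minimum cuts

## 1 Introduction

A Bayesian network (Pearl, 1988) is a generative model that produces a random vector one variable at a time, with each variable depending on a prescribed set of earlier ones. A common measure of the quality of a learned generative model is its $1$-Wasserstein distance $W$ from the target (Arjovsky et al., 2017). Without structural assumptions, $n$ samples from a distribution on $[0,1]^d$, $d\ge3$, give a worst-case error of order $n^{-1/d}$ (Dudley, 1969; Singh and Póczos, 2018). We ask exactly how much a known network improves this rate.

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,K\}$, where node $k$ carries a variable $X_k\in[0,1]^{d_k}$ and has parent set $\mathrm{Pa}(k)$. The target distribution has the form
$$Q(dx_1,\dots,dx_K)=\prod_{k=1}^K Q_k(dx_k\mid x_{\mathrm{Pa}(k)}).$$
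Bartl and Eckstein (2025) showed that factorization alone does not help on many graphs, including chains. They therefore assumed that each kernel $Q_k$ is Lipschitz with respect to $W$. Writing $p_k$ for the total dimension of the parents of $k$, they obtained the upper bound
$$n^{-1/d_{\rm loc}}\log n,\qquad d_{\rm loc}=\max_k\big(p_k+\max\{2,d_k\}\big),\tag{1}$$
provided every parent set is fully connected. Their logarithm is needed only when a two-dimensional node attains the maximum. They state the sharpness of (1) as an open question and note that a matching lower bound is missing already for the graph $1\to2$ with $d_1=d_2=3$.

We settle this question for all DAGs. The minimax risk has order
$$\max_k\left(\frac{(\log n)^{\theta_k}}{n}\right)^{1/D_k},\qquad 
D_k=\begin{cases}p_k+d_k,&d_k\ge2,\\ p_k+2-\tau_k,&d_k=1.\end{cases}$$
Here $\tau_k\in[0,1]$ and $\theta_k\in\{0,1\}$ are given explicitly by vertex cuts among the ancestors of $k$, and $\tau_k>0$ whenever $k$ has a parent. Thus (1) is polynomially suboptimal for every network of scalar variables with at least one edge, and the true rate cannot be read off from the sizes of the families.

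Section 2 reviews earlier work. Section 3 fixes the model and records two analytic tools, and Section 4 introduces the cuts. The main result, Theorem 5.1, is stated and proved in Section 5. We evaluate it on several networks in Section 6 and discuss its scope in Section 7.

## 2 Related work

Earlier work falls mainly into two groups. The first controls a discrepancy between networks by discrepancies between families. Daskalakis and Pan (2017) proved subadditivity of the squared Hellinger distance, and Ding et al. (2021) treated other discrepancies in the context of adversarial training. Birmpa and Hall (2026) project a global test function onto a family by conditional expectation and show that Lipschitz kernels preserve Lipschitz test functions. We use both devices. In our model, however, the law of the ancestors given the parents has no regularity, so the projected functions need not be Lipschitz. Bounding their complexity is the main step of our upper bound.

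The second group derives rates from regularity assumptions. Vandermeulen et al. (2024) treat Lipschitz densities on undirected graphs in total variation. Backhoff et al. (2022) treat Lipschitz kernels in the stronger adapted Wasserstein distance, with rate $n^{-1/3}$ for scalar Markov chains. Bartl and Eckstein (2025), the closest work, prove (1) and obtain sharp exponents under a stronger total variation condition on both forward and backward kernels. Park et al. (2026) find the minimax rates for a single kernel under the integrated conditional Wasserstein loss. That loss forbids transport between parent values, so its lower bounds do not apply to the joint distance.

We also borrow several techniques. Lemma 3.2 is a weighted, discrete version of the Fourier argument of Bobkov and Ledoux (2021). Lemma 3.3 follows the multiscale potential and Lipschitz truncation method of Park et al. (2026), whose multiscale idea goes back to Ajtai et al. (1984). Storing one variable in the low-order digits of another is familiar from Shah and Peters (2020). Routing digits through a graph, and bounding the result by cuts, parallels the deterministic relay networks of Avestimehr et al. (2011).

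## 3 Minimax learning in Wasserstein distance

We number the nodes so that edges point from smaller to larger indices. For $A\subset V$, let $d(A)=\sum_{j\in A}d_j$ and $\mathrm{Pa}(A)=\bigcup_{j\in A}\mathrm{Pa}(j)$. The set of strict ancestors of $k$ is $\mathrm{An}(k)$. A set used as a subscript indicates a subvector or a marginal. Distances are taken in the maximum norm $|\cdot|$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $G$, $(d_j)$ and the number $L$ below.

**Definition 3.1.** For $L>0$, let $\mathcal P^G_L$ be the class of distributions that factorize according to $G$ with kernels satisfying
$$W\big(Q_k(\cdot\mid z),Q_k(\cdot\mid z')\big)\le L|z-z'|\qquad\text{for all }k,z,z'.$$
The minimax risk is
$$\mathfrak R_n=\inf_{\widehat Q}\sup_{Q\in\mathcal P^G_L}E\,W(\widehat Q,Q),$$
where $\widehat Q$ ranges over estimators based on $n$ independent samples $X^{(1)},\dots,X^{(n)}$ from $Q$.

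By duality, $W(P,P')=\sup_{f\in\Gamma}\int f\,d(P-P')$, where $\Gamma$ consists of the $1$-Lipschitz functions bounded by $1$. We freely use McShane's theorem that a real Lipschitz function on a subset extends with the same constant. For an $L$-Lipschitz kernel $\kappa$, composing optimal couplings gives
$$W(P\otimes\kappa,P'\otimes\kappa)\le(1+L)\,W(P,P').\tag{2}$$
This is the dual form of the preservation property in Birmpa and Hall (2026, Appendix B).

The next two lemmas do not involve the graph. They are proved in Appendix A.

### 3.1 Lipschitz test functions on a grid

Let $h=2^{-m}$ with $m\ge1$, and let $\mathbb G=\{0,h,\dots,1-h\}$. Define
$$\Omega_1(\delta)=\delta,\qquad \Omega_2(\delta)=1+\log(1+\delta/h),\qquad\Omega_q(\delta)=h^{2-q}\quad(q\ge3).$$
These functions are nonnegative, nondecreasing and concave. In particular, $\Omega_q(C\delta)\le C\,\Omega_q(\delta)$ for $C\ge1$. Throughout, $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs.

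**Lemma 3.2.** Let $w_1,\dots,w_n$ be nonnegative measures on $\mathbb G^q$ with total masses $|w_i|$, and let $\delta\in[0,1]$. Then
$$E\sup_\phi\sum_i\varepsilon_i\int\phi\,dw_i\lesssim\Big(\Omega_q(\delta)\sum_i|w_i|^2\Big)^{1/2},$$
where the supremum is over $2$-Lipschitz functions with $|\phi|\le\delta$.

### 3.2 Multiscale perturbations

Fix $\psi\in C_c^\infty((0,1)^q)$ and an integer $s_0\ge1$. Given a dyadic length $\rho\le1$ and an integer $J\ge1$, put $\rho_j=2^{-js_0}\rho$ for $0\le j<J$. Let $\mathcal D$ be the set of dyadic cubes in $[0,1]^q$ with one of these side lengths. A cube $I$ has side $\rho_I$ and lower corner $y_I$. For $\sigma,\sigma'\in\{\pm1\}^{\mathcal D}$, define
$$u_\sigma(y)=\sum_{I\in\mathcal D}\sigma_I\,\rho_I\,\psi\Big(\frac{y-y_I}{\rho_I}\Big),\qquad g_\sigma(y)=\int_0^{y_q}\Delta u_\sigma(y_1,\dots,y_{q-1},s)\,ds,$$
$$H(\sigma,\sigma')=\frac1J\sum_{I\in\mathcal D}\mathrm{vol}(I)\,\mathbf 1\{\sigma_I\ne\sigma'_I\}.$$
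Here $\Delta$ is the Laplacian. The weights in $H$ sum to one.

**Lemma 3.3.** There are $\psi$, $s_0$ and $c>0$, depending only on $q$, such that the following hold for all $\rho,J,\sigma,\sigma'$.

1. The function $g_\sigma$ vanishes when $y_q=1$, and $|\Delta u_\sigma|+|\nabla g_\sigma|\lesssim1/\rho_{J-1}$. Moreover, $\int_0^1|g_\sigma|\,dy_q\lesssim\sqrt J$ for all $y_1,\dots,y_{q-1}$.
2. There is a function $v$ with $\mathrm{Lip}(v)\lesssim\sqrt J$ and $|v|\lesssim\rho$ such that
$$\int v\,(\Delta u_\sigma-\Delta u_{\sigma'})\,dy\ge cJ\big(H(\sigma,\sigma')-\tfrac18\big).$$

## 4 Bayesian network cuts

We now define the graph quantities in the rate. Their description by cuts will give the upper bound, and a dual description by disjoint paths will give the lower bound.

**Definition 4.1 (Cut profile).** Fix a node $k$ and let $p_k=d(\mathrm{Pa}(k))$. For $R\subset\mathrm{An}(k)$, put $\partial R=\mathrm{Pa}(R\cup\{k\})\setminus R$. For $t\in[0,1]$, set
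$$F_k(t)=\min_{R\subset\mathrm{An}(k)}\{d(\partial R)+t\,d(R)\},\qquad D_k=\max_{0\le t\le1}\{2+(d_k-2)t+F_k(t)\}.\tag{3}$$
Let $\theta_k=1$ if the maximum is attained at more than one point, and $\theta_k=0$ otherwise. Finally, let $\tau_k=0$ if $k$ is a root, and otherwise
$$\tau_k=\max_{\emptyset\ne R\subset\mathrm{An}(k)}\frac{p_k-d(\partial R)}{d(R)}.\tag{4}$$

**Lemma 4.2.** The number $\tau_k$ is the smallest $t\in[0,1]$ with $F_k(t)=p_k$. If $k$ is not a root, then $\tau_k>0$, and some nonempty set $R_k$ attains the minimum in (3) on a left neighborhood of $\tau_k$. It satisfies
$$d(\partial R_k)+\tau_k\,d(R_k)=p_k.\tag{5}$$
If $d(R_k)=1$, then $\tau_k=1$, $R_k=\{r\}\subset\mathrm{Pa}(k)$, and $\partial R_k=\mathrm{Pa}(k)\setminus\{r\}$. The values of $D_k$ and $\theta_k$ are as follows.

| Node dimension | $D_k$ | $\theta_k=1$ exactly when |
|---|---|---|
| $d_k=1$ | $p_k+2-\tau_k$ | $k$ is not a root and $d(R_k)=1$ |
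| $d_k=2$ | $p_k+2$ | $\tau_k<1$ |
| $d_k\ge3$ | $p_k+d_k$ | never |

*Proof.* The function $F_k$ is concave and piecewise affine, with nonnegative integer slopes. The choices $R=\emptyset$ and $R=\mathrm{An}(k)$ give $F_k\le p_k$ and $F_k(0)=0$. Since $R\cup\partial R\supset\mathrm{Pa}(k)$ for every $R$, we have $F_k(1)=p_k$. By (4), $F_k(t)=p_k$ exactly when $t\ge\tau_k$. The last increasing affine piece supplies $R_k$ and (5).

If $d(R_k)=1$, then (5) makes $\tau_k$ an integer, so $\tau_k=1$. The set $R_k\cup\partial R_k$ then has dimension $p_k$ and must equal $\mathrm{Pa}(k)$.

The table follows because the slope of $F_k$ is at least $d(R_k)$ before $\tau_k$, equals $d(R_k)$ just before $\tau_k$, and is zero afterwards. ∎

We call $k$ *critical* if $d_k=1$ and $\theta_k=1$.

For rational $t=a/b\in[0,1]$, define a *digit graph* as follows. Its vertices are the triples $(j,\alpha,i)$ with $j\in\mathrm{An}(k)$, $1\le\alpha\le d_j$ and $1\le i\le b$. Such a vertex lies *over* $j$ and in *layer* $i$. It stands for the $i$th digit of the $\alpha$th coordinate of $X_j$. There is an edge $(j,\alpha,i)\to(j',\alpha',i')$ when $j\in\mathrm{Pa}(j')$ and $i\le i'$. The *sources* are the vertices in layers $i\le a$, and the *sinks* are the vertices over $\mathrm{Pa}(k)$. A path may consist of a single vertex.

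**Lemma 4.3 (Routing).** In either of the following cases, there are vertex-disjoint paths that start at sources, with one path ending at each vertex over $A$.

1. $F_k(t)=p_k$ and $A=\mathrm{Pa}(k)$.
2. The node $k$ is critical, $F_k(t)=p_k-1+t$, and $A=\mathrm{Pa}(k)\setminus\{r\}$. In this case the paths can be chosen to avoid all vertices over $r$.

*Proof.* Let $\Sigma$ be a set of vertices meeting every source–sink path. We first show that $|\Sigma|\ge bF_k(t)$.

Call a vertex *free* if some path from it to a sink avoids $\Sigma$. Let $B_i$ be the set of nodes with a free vertex in layer $i$, and let $B=\bigcup_iB_i$. No source is free, so $B_i=\emptyset$ for $i\le a$. A vertex that is a sink or has a free successor is either free or in $\Sigma$. Consequently:

- in each layer $i>a$, the set $\Sigma$ contains all vertices over $\partial B_i$;
- in each layer $i\le a$, it contains all vertices over $\mathrm{Pa}(B\cup\{k\})$.

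Every free vertex is a sink or has a free successor, so $B_i\cup\partial B_i\subset\mathrm{Pa}(B\cup\{k\})$ for all $i$. If $a<b$, choose $i>a$ minimizing $d(\partial B_i)$. Then
$$|\Sigma|\ge a\big(d(B_i)+d(\partial B_i)\big)+(b-a)\,d(\partial B_i)\ge bF_k(t).$$
If $a=b$, then $|\Sigma|\ge bp_k=bF_k(1)$.

Menger's theorem states that the maximum number of vertex-disjoint source–sink paths equals the minimum size of such a set $\Sigma$ (Schrijver, 2003, Theorem 9.1). Hence there are $bF_k(t)$ disjoint paths. In case 1 this is the number of sinks, which proves the claim.

In case 2, let $\Sigma$ consist of the vertices over $A$ and the $a$ sources over $r$. Since $\mathrm{Pa}(r)\subset A$, every path from a source to a vertex over $r$ meets $\Sigma$. Thus $\Sigma$ meets every source–sink path, and it has exactly $bF_k(t)$ elements. Each of the disjoint paths therefore contains exactly one element of $\Sigma$, and all elements are used. Keep the paths through vertices over $A$ and stop them there. An earlier visit to a vertex over $r$ would give a second element of $\Sigma$ on the same path, so there is none. ∎

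## 5 Exact minimax rates

An informal calculation on the scalar chain $X_1\to X_2\to X_3$ shows why ancestors matter. Let $e_1,e_2$ be independent uniform digits in a large base $B$, and set
$$X_1=e_1B^{-1},\qquad X_2=e_2B^{-1}+e_1B^{-2}.$$
The kernel of $X_2$ is Lipschitz. The values of $X_2$ are $h=B^{-2}$ apart, but the corresponding pairs $(X_1,X_2)$ are $\rho=\sqrt h$ apart.

For each value of $X_2$, perturb the density of $X_3$ by a relative amount $h/\rho$, with independent signs on intervals of length $\rho$. This changes the kernel by order $h$, which the Lipschitz condition permits. It also changes the joint law by order $h$, because transport between different values of $X_2$ costs at least $\rho$. A sign is undetectable when $n\,h\rho\,(h/\rho)^2\lesssim1$, that is, when $h\lesssim n^{-2/5}$.

In a general graph, $h^{-F_k(t)}$ plays the role of the number of parent values at resolution $h$ that the ancestors can spread to distance $h^t$. The theorem shows that this mechanism determines the rate.

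**Theorem 5.1.** For every DAG $G$, all dimensions $d_1,\dots,d_K\ge1$, every $L>0$ and all $n\ge2$,
$$\mathfrak R_n\asymp\max_{k\in V}r_{n,k},\qquad r_{n,k}=\left(\frac{(\log n)^{\theta_k}}{n}\right)^{1/D_k}.$$

### 5.1 The estimator and the upper bound

Choose $m\ge1$ with $h=2^{-m}\asymp\max_kr_{n,k}$. Then
$$m^{\theta_k}h^{-D_k}\lesssim n\qquad\text{for all }k.\tag{6}$$
Write $\mathbb G_A=\mathbb G^{d(A)}$. Let $[x]_\ell$ round each coordinate down to $\{0,2^{-\ell},\dots,1-2^{-\ell}\}$, and put $[x]=[x]_m$. A *grid network* is a Bayesian network with values in the grid whose kernels are $(L+2)$-Lipschitz between grid points.

The estimator adds one node at a time. Suppose that a grid network $P$ has been built on the nodes $j<k$. Put $Z_i=X^{(i)}_{\mathrm{Pa}(k)}$ and $Y_i=[X_k^{(i)}]$, and perform three steps, breaking ties by a fixed rule.

1. **Match.** Choose a probability kernel $\pi(i\mid z)$ from $\mathbb G_{\mathrm{Pa}(k)}$ to $\{1,\dots,n\}$ that minimizes $\sum_{z,i}P_{\mathrm{Pa}(k)}(z)\pi(i\mid z)|z-[Z_i]|$ subject to
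$$\sum_zP_{\mathrm{Pa}(k)}(z)\,\pi(i\mid z)=1/n\qquad\text{for all }i.\tag{7}$$
2. **Glue.** Form $\widetilde P=\sum_{\mathbf x,i}P(\mathbf x)\,\pi(i\mid\mathbf x_{\mathrm{Pa}(k)})\,\delta_{(\mathbf x,Y_i)}$.
3. **Project.** Append an $(L+2)$-Lipschitz grid kernel $P_k$ from $\mathbb G_{\mathrm{Pa}(k)}$ to $\mathbb G^{d_k}$ that minimizes $W(P\otimes P_k,\widetilde P)$.

Steps 1 and 3 are linear programs. The cuts enter the analysis through the following bound.

**Proposition 5.2.** Let $P$ be any grid network on the nodes $j<k$, let $\pi$ satisfy (7), and let $y_1,\dots,y_n\in\mathbb G^{d_k}$. Then
$$\mathcal N:=E_\varepsilon\sup_{f\in\Gamma}\sum_i\varepsilon_i\sum_{\mathbf x}P(\mathbf x)\,\pi(i\mid\mathbf x_{\mathrm{Pa}(k)})\,f(\mathbf x,y_i)\lesssim h\sqrt{\frac{m^{\theta_k}h^{-D_k}}n}.$$

*Proof.* Write $p=p_k$, $q=d_k$ and $\tau=\tau_k$. When $\pi$ is given a longer vector as its argument, it reads only the parent coordinates.

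*Step 1: conditioning on the parents.* Let $Z\sim P_{\mathrm{Pa}(k)}$. On the same probability space, let $(\phi_f)_{f\in\Gamma}$ be random $2$-Lipschitz functions of $y$, all bounded by one random variable $\delta\in[0,1]$. We claim that
$$E_\varepsilon\sup_f\sum_i\varepsilon_i\,E\big[\pi(i\mid Z)\phi_f(y_i)\big]\lesssim\sqrt{\Omega_q(E\delta)\,h^{-p}/n}.\tag{8}$$
The function $E[\phi_f\mid Z=z]$ is $2$-Lipschitz and bounded by $\delta_z=E[\delta\mid Z=z]$. By (7), the squares of the weights $P_{\mathrm{Pa}(k)}(z)\pi(i\mid z)$ sum over $i$ to at most $P_{\mathrm{Pa}(k)}(z)/n$. Applying Lemma 3.2 for each $z$ bounds the left side of (8) by a constant times
$$\sum_z\sqrt{\Omega_q(\delta_z)\,P_{\mathrm{Pa}(k)}(z)/n}.$$
Cauchy–Schwarz and concavity of $\Omega_q$ give (8).

Taking $\phi_f=f(\mathbf X,\cdot)$ with $\mathbf X\sim P$ and $\delta=1$ proves the proposition when $p=0$, when $q\ge3$, and when $q=2$ and $\theta_k=1$. In the remaining cases, put $R=R_k$ and $S=R\cup\partial R$. The set $S$ contains the parents of $k$ and of every node in $R$.

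*Step 2: coupled interventions.* For $(x,u)\in\mathbb G_R\times\mathbb G_{\partial R}$, let $N(x,u)$ be the product of the conditional probabilities $P_j$, $j\in R$, evaluated at $(x,u)$. Summing out the nodes of $R$ in decreasing order gives $\sum_xN(x,u)=1$. Let $P^x$ be the law obtained by setting the nodes of $R$ to $x$ and keeping the other kernels. Then
$$P(\mathbf x)=N(\mathbf x_S)\,P^{\mathbf x_R}(\mathbf x).\tag{9}$$

Given a sequence $x^0,\dots,x^s\in\mathbb G_R$, we construct random vectors $T^0,\dots,T^s$ from an array $\omega=(\omega_{j,\ell})$ of independent uniform variables. Fix an optimal coupling for each pair $P_j(\cdot\mid z),P_j(\cdot\mid z')$, and visit the nodes in increasing order.

- If $j\in R$, put $T_j^\ell=x_j^\ell$ for all $\ell$.
- If $j\notin R$, use $\omega_{j,0}$ to draw $T_j^0$ from $P_j(\cdot\mid T^0_{\mathrm{Pa}(j)})$. For $\ell\ge1$, use $\omega_{j,\ell}$ to draw $T_j^\ell$ given $T_j^{\ell-1}$ from the fixed coupling of $P_j(\cdot\mid T^{\ell-1}_{\mathrm{Pa}(j)})$ and $P_j(\cdot\mid T^\ell_{\mathrm{Pa}(j)})$.

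Then $T^\ell$ has law $P^{x^\ell}$ and depends only on $\omega$ and $x^0,\dots,x^\ell$. For $j\notin R$,
$$E|T_j^\ell-T_j^{\ell-1}|\le(L+2)\,E|T^\ell_{\mathrm{Pa}(j)}-T^{\ell-1}_{\mathrm{Pa}(j)}|.\tag{10}$$
Induction on $j$ gives
$$E|T^\ell-T^{\ell-1}|\lesssim|x^\ell-x^{\ell-1}|.\tag{11}$$

Next, let $(T(x))_{x\in\mathbb G_R}$ be any family of functions of $\omega$ with $T(x)\sim P^x$, and define random weights
$$\vartheta(x,u)=N(x,u)\,\mathbf 1\{T_{\partial R}(x)=u\}.$$
By (9), for every function $g$,
$$\int g\,dP=E_\omega\sum_{x,u}\vartheta(x,u)\,g(T(x)).\tag{12}$$
In particular $E\vartheta=P_S$, so $\vartheta$ almost surely vanishes where $P_S$ does. For $I\subset\mathbb G_R$, put
$$\chi_I=\sum_{x\in I,\,u}\frac{\vartheta(x,u)^2}{P_S(x,u)},$$
with $0/0=0$. Cauchy–Schwarz and (7) give
$$\sum_i\Big(\sum_{x\in I,\,u}\vartheta(x,u)\,\pi(i\mid x,u)\Big)^2\le\frac1n\sum_i\sum_{x\in I,\,u}\frac{\vartheta(x,u)^2\,\pi(i\mid x,u)}{P_S(x,u)}=\frac{\chi_I}n.\tag{13}$$
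Since $\vartheta^2=N\vartheta$, we also have the cut bound
$$E_\omega\chi_{\mathbb G_R}\le\sum_{x,u}N(x,u)=h^{-d(\partial R)}.\tag{14}$$

*Step 3: the case $q\le2$, $\theta_k=0$.* For each $x\in\mathbb G_R$, apply the construction to $[x]_0,\dots,[x]_m$, always with the same $\omega$. The resulting vector $T^\ell(x)$ depends on $x$ only through $[x]_\ell$. Take $T(x)=T^m(x)$, and for $\ell\ge1$ set
$$\phi_f^\ell(x,y)=f(T^\ell(x),y)-f(T^{\ell-1}(x),y),\qquad\delta_\ell(x)=|T^\ell(x)-T^{\ell-1}(x)|.$$
Set $\phi_f^0(x,y)=f(T^0(x),y)$ and $\delta_0=1$. Each $\phi_f^\ell(x,\cdot)$ is $2$-Lipschitz and bounded by $\delta_\ell(x)$. By (12), $\mathcal N\le\sum_{\ell=0}^m\mathcal N_\ell$, where
$$\mathcal N_\ell=E_\varepsilon\sup_f\sum_i\varepsilon_i\,E_\omega\sum_{x,u}\vartheta(x,u)\,\pi(i\mid x,u)\,\phi_f^\ell(x,y_i).$$
We bound $\mathcal N_\ell$ in two ways.

First, partition $\mathbb G_R$ into its $2^{\ell d(R)}$ dyadic cells $I$ of side $2^{-\ell}$. On each cell, $\phi_f^\ell$ and $\delta_\ell$ are constant in $x$. Move $E_\omega$ and the sum over cells outside the supremum, and apply Lemma 3.2 and (13). This gives
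$$\mathcal N_\ell\lesssim E_\omega\sum_I\sqrt{\Omega_q(\delta_\ell(I))\,\chi_I/n}\lesssim\sqrt{\Omega_q(2^{-\ell})\,2^{\ell d(R)}h^{-d(\partial R)}/n}.\tag{15}$$
The second inequality uses Cauchy–Schwarz, (14), concavity, and the bound $E_\omega\delta_\ell(I)\lesssim2^{-\ell}$ from (11).

Second, $N(x,T_{\partial R}(x))\,d\omega$ is a probability law for the pair $(\omega,x)$. It is generated by visiting the nodes in increasing order, drawing fresh variables $(\omega_{j,\ell})_\ell$ when $j\notin R$, and drawing $x_j\sim P_j(\cdot\mid T^m_{\mathrm{Pa}(j)})$ when $j\in R$. This description is valid because the construction at node $j$ uses no later node. The fresh variables are independent of the past, so (10) also holds under this law. Since $|[x]_\ell-[x]_{\ell-1}|\le2^{-\ell}$, the same induction gives $E\delta_\ell(x)\lesssim2^{-\ell}$. By (12), $T(x)$ now has law $P$. Hence (8) applies and yields
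$$\mathcal N_\ell\lesssim\sqrt{\Omega_q(2^{-\ell})\,h^{-p}/n}.\tag{16}$$

By (5), $2^{\ell d(R)}h^{-d(\partial R)}=h^{-p}2^{(\ell-\tau m)d(R)}$. Taking the smaller of (15) and (16), we obtain
$$\mathcal N\lesssim\sqrt{h^{-p}/n}\;\sum_{\ell=0}^m\sqrt{\Omega_q(2^{-\ell})}\;2^{-(\tau m-\ell)_+d(R)/2}.$$
If $q=1$, then $d(R)\ge2$ by Lemma 4.2. The $\ell$th term is at most $h^{\tau/2}2^{-|\ell-\tau m|/2}$, so the sum is $\lesssim h^{\tau/2}$. If $q=2$, then $\tau=1$. The $\ell$th term is $\lesssim\sqrt{1+m-\ell}\;2^{-(m-\ell)/2}$, so the sum is bounded. In both cases $\mathcal N\lesssim h\sqrt{h^{-D_k}/n}$.

*Step 4: critical nodes.* Here $R=\{r\}$ is scalar, $d(\partial R)=p-1$ and $D_k=p+1$. Apply the construction once, to the sequence $0,h,\dots,1-h$, and put $T(\ell h)=T^\ell$. Define the arc length
$$s(\ell h)=\sum_{l=1}^\ell|T^l-T^{l-1}|,\qquad\Lambda=s(1-h).$$
The function $s$ is strictly increasing and takes values in $h\mathbb Z$. By (11), $E\Lambda\lesssim1$.

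For fixed $\omega$, split $\mathbb G$ into the sets $I_\nu=\{x:\nu\le s(x)<\nu+1\}$, for integers $0\le\nu\le\Lambda$. For $x\in I_\nu$, the value $f(T(x),y)$ is a $1$-Lipschitz function of $(s(x)-\nu,y)\in\mathbb G^2$. This function extends to all of $\mathbb G^2$ with the same Lipschitz constant and bound $1$. Thus (12), Lemma 3.2 in dimension two, and (13) give
$$\mathcal N\lesssim E_\omega\sum_\nu\sqrt{m\chi_{I_\nu}/n}\le\sqrt{m\,E(\Lambda+1)\,E\chi_{\mathbb G_R}/n}\lesssim\sqrt{m\,h^{1-p}/n},$$
where the last step is (14). This is the required bound. ∎

*Proof of the upper bound in Theorem 5.1.* Let $e_k$ be the expected distance between the estimate on the first $k$ nodes and $Q_{\le k}$, with $e_0=0$. It suffices to prove $e_k\lesssim e_{k-1}+h$.

Let $\kappa(\cdot\mid z)$ be the image of $Q_k(\cdot\mid z)$ under rounding. Distinct grid points are at least $h$ apart, so $\kappa$ is an $(L+2)$-Lipschitz grid kernel. The projection step and (2) give
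$$W(P\otimes P_k,Q_{\le k})\le2W(\widetilde P,P\otimes\kappa)+h+(1+L)W(P,Q_{<k}).\tag{17}$$

Condition on the coordinates $j<k$ of all observations. This fixes $P$ and $\pi$, and the $Y_i$ are then independent with laws $\kappa(\cdot\mid Z_i)$. Let $\overline P$ be the conditional mean of $\widetilde P$. Symmetrization, Proposition 5.2 and (6) give $E\,W(\widetilde P,\overline P)\lesssim h$. Convexity of $W$ and optimality of $\pi$ give
$$W(\overline P,P\otimes\kappa)\le(L+2)h+L\,W\Big(P_{\mathrm{Pa}(k)},\frac1n\sum_i\delta_{[Z_i]}\Big).$$
The last distance vanishes if $p_k=0$. Otherwise, by the triangle inequality, symmetrization and Lemma 3.2, its expectation is
$$\lesssim e_{k-1}+h+\sqrt{\Omega_{p_k}(1)/n}.$$
Since $D_k\ge p_k+1$, we have $\Omega_{p_k}(1)\lesssim h^{1-p_k}\le h^{2-D_k}$. The square root is therefore $\lesssim h$ by (6). Substituting in (17) completes the induction. ∎

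### 5.2 The lower bound

*Proof of the lower bound in Theorem 5.1.* Fix $k$. We prove $\mathfrak R_n\gtrsim r_{n,k}$. Choose a set $A$, a response $Y\in[0,1]^q$ and a rational $t=a/b$ as follows.

- If $k$ is not critical, take $A=\mathrm{Pa}(k)$, $Y=X_k$ and $q=d_k$. Take $t=1$ if $d_k\ge3$, and $t=\tau_k$ otherwise.
- If $k$ is critical, take $A=\mathrm{Pa}(k)\setminus\{r\}$, $Y=(X_r,X_k)$ and $q=2$. Take a rational $t\in(0,1)$ with $F_k(t)=p_k-1+t$.

By Lemma 4.2,
$$D_k=d(A)+2+(q-2)t,\tag{18}$$
and $\theta_k=1$ implies $q=2$ and $t<1$. Fix the $b\,d(A)$ paths supplied by Lemma 4.3. Let $B\ge4$ be a power of two such that $h:=B^{-b}\asymp r_{n,k}$, and put $\rho=B^{-a}=h^t$.

*Step 1: the ancestors.* For $e\in\{0,\dots,B/2-1\}^b$, let $\langle e\rangle=\sum_ie_iB^{-i}\in[0,1/2]$. If $e$ and $e'$ first differ in position $i$, the later positions contribute at most $B^{-i}/2$ to the difference. Hence
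$$|\langle e\rangle-\langle e'\rangle|\ge\tfrac12\max_i|e_i-e_i'|\,B^{-i}.\tag{19}$$

Give each path an independent uniform digit in $\{0,\dots,B/2-1\}$. Each vertex of the digit graph carries the digit of the path through it, or $0$ if there is none. With $\eta=\min\{1,L/(2b)\}$, set
$$X_{j,\alpha}=\eta^j\big\langle\text{digits at }(j,\alpha,1),\dots,(j,\alpha,b)\big\rangle$$
for each ancestor $j$ of $k$ that is not part of $Y$. All remaining nodes outside $Y$ are set to zero.

These variables are generated by $L$-Lipschitz kernels. To see this, write $X_j=\Psi_j(X_{\mathrm{Pa}(j)})+\xi_j$, where $\xi_j$ collects the digits of paths starting over $j$ and $\Psi_j$ collects the inherited digits. The $\xi_j$ are independent. Each coordinate of $\Psi_j$ is a sum of at most $b$ terms, and each term moves a parent's digit to the same or a later position. By (19), $\Psi_j$ is $2b\eta$-Lipschitz on the set of coded parent values. Extend it coordinatewise and clip it to $[0,1/2]$. Since $\xi_j\in[0,1/2]^{d_j}$, this defines an $L$-Lipschitz kernel on the whole cube. In the critical case no path visits $r$, so we take these kernels to be independent of $x_r$.

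Call the vector $z$ of all path digits the *label*. It is uniform on $M=(B/2)^{b\,d(A)}\asymp h^{-d(A)}$ values, and it determines the vector $x(z)$ of nodes outside $Y$. Each path starts in a layer $i\le a$ and ends over $A$. Thus (19) gives, with $c_0=\eta^K/2$,
$$|x(z)-x(z')|\ge c_0\rho,\qquad|x_A(z)-x_A(z')|\ge c_0h\qquad(z\ne z').\tag{20}$$

*Step 2: the response.* Apply Lemma 3.3 with largest scale $\rho$. If $\theta_k=0$, take $J=1$. If $\theta_k=1$, take the largest $J$ with $\rho_{J-1}\ge h$. In both cases $\rho_{J-1}\ge h$ and $J\gtrsim(\log n)^{\theta_k}$. For a small constant $c_1>0$, put
$$\gamma=\frac{c_1h}{\sqrt J},\qquad\lambda_z(x)=\Big(1-\frac{2|x-x_A(z)|}{c_0h}\Big)_+.$$
If $A=\emptyset$, there is one label and $\lambda_z=1$. By (20), at most one $\lambda_z$ is nonzero at any point, so $\sum_z|\lambda_z(x)-\lambda_z(x')|\lesssim|x-x'|/h$.

For $\boldsymbol\sigma=(\sigma_z)_z$ with $\sigma_z\in\{\pm1\}^{\mathcal D}$, let $Y$ have conditional density
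$$1+\gamma\sum_z\lambda_z(x)\,\Delta u_{\sigma_z}(y)\tag{21}$$
given $X_A=x$. By Lemma 3.3(1), for small $c_1$ this is a probability density with values in $[1/2,3/2]$. Its first $q-1$ coordinates are uniform. Given them, the last coordinate has distribution function
$$y_q+\gamma\sum_z\lambda_z(x)\,g_{\sigma_z}(y).$$
As an element of $L^1(dy_q)$, this function is Lipschitz in $x$ with constant $\lesssim\gamma\sqrt J/h=c_1$. It is Lipschitz in $(y_1,\dots,y_{q-1})$ with constant $\lesssim\gamma/h\le c_1$.

On the line, $W$ is the $L^1$ distance between distribution functions. For a noncritical node, transporting only the last coordinate therefore shows that (21) is an $L$-Lipschitz kernel when $c_1$ is small. For a critical node, take $X_r$ uniform and independent of the label. The two bounds then show that the kernel of $X_k$ is $L$-Lipschitz in $(x_A,x_r)$. In either case we obtain a distribution $Q^{\boldsymbol\sigma}\in\mathcal P_L^G$ under which $Y$ has density $1+\gamma\Delta u_{\sigma_z}$ given the label $z$.

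*Step 3: separation.* Given $\boldsymbol\sigma$ and $\boldsymbol\sigma'$, let $v_z$ be the function from Lemma 3.3(2) for the pair $\sigma_z,\sigma_z'$. Define $f(x(z),y)=v_z(y)$. Since $|v_z|\lesssim\rho$, the first inequality in (20) shows that $\mathrm{Lip}(f)\lesssim\sqrt J$ on the common support. Testing against $f$ gives a constant $c_2>0$ such that
$$W(Q^{\boldsymbol\sigma},Q^{\boldsymbol\sigma'})\ge c_2\gamma\sqrt J\,\big(\overline H(\boldsymbol\sigma,\boldsymbol\sigma')-\tfrac18\big),\qquad\overline H(\boldsymbol\sigma,\boldsymbol\sigma')=\frac1M\sum_zH(\sigma_z,\sigma_z').\tag{22}$$

*Step 4: testing.* Suppose that $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ in a single sign, indexed by $(z,I)$. Since $q=2$ or $J=1$, we have $\rho_I^{q-2}=h^{t(q-2)}$. The densities are at least $1/2$, so by (18),
$$\chi^2(Q^{\boldsymbol\sigma},Q^{\boldsymbol\sigma'})\lesssim\frac{\gamma^2\rho_I^{q-2}}M\asymp\frac{c_1^2h^{D_k}}J\lesssim\frac{c_1^2}n.$$
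For small $c_1$, the two laws of the sample are within total variation distance $1/2$. Under the uniform prior on $\boldsymbol\sigma$, every estimator therefore gets each sign wrong with probability at least $1/4$. This is Assouad's argument (Tsybakov, 2009, Section 2.7).

Given any estimator $\widehat Q$, let $\widehat{\boldsymbol\sigma}$ minimize $W(\widehat Q,Q^{\boldsymbol\sigma'})$ over $\boldsymbol\sigma'$. Then $E\,\overline H(\widehat{\boldsymbol\sigma},\boldsymbol\sigma)\ge1/4$. The triangle inequality and (22) give
$$E\,W(\widehat Q,Q^{\boldsymbol\sigma})\ge\tfrac12E\,W(Q^{\widehat{\boldsymbol\sigma}},Q^{\boldsymbol\sigma})\ge\frac{c_1c_2}{16}\,h\gtrsim r_{n,k}.\qquad∎$$

### 5.3 Unknown graph and Lipschitz constant

Minimum distance selection (Devroye and Lugosi, 2001) removes the need to know the model. Bartl and Eckstein (2025, Theorem 2.3) give a similar adaptation result for the rate (1).

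**Corollary 5.3.** There is an estimator, depending only on the data and on $d_1,\dots,d_K$, whose risk over $\mathcal P^G_L$ is $\lesssim\mathfrak R_n$ for every $L>0$ and every DAG $G$ on $V$ with at least one edge.

*Proof.* On half of the sample, run the estimator of Section 5.1 for every DAG on $V$ and every Lipschitz constant $2^l\in[1,n]$. This gives $O(\log n)$ candidates. For each pair, fix a function in $\Gamma$ that attains their distance. Let $\|\cdot\|_*$ be the largest absolute integral of one of these functions.

Select the candidate $\widehat Q$ closest in $\|\cdot\|_*$ to the empirical measure $Q'$ of the other half. For every candidate $P$, we have $W(\widehat Q,P)=\|\widehat Q-P\|_*\le2\|P-Q'\|_*$. Hence
$$W(\widehat Q,Q)\le3W(P,Q)+2\|Q-Q'\|_*.$$
By Hoeffding's inequality, the last term has expectation $\lesssim\sqrt{\log n/n}$.

The first nonroot node of $G$ has only roots as parents, so it has either $D_k\ge3$, or $D_k=2$ and $\theta_k=1$. Therefore $\sqrt{\log n/n}\lesssim\mathfrak R_n$. For $n\ge4\max\{1,L\}$, one candidate uses the correct graph and a constant in $[L,2\max\{1,L\}]$, so its risk is $\lesssim\mathfrak R_n$. Smaller $n$ is absorbed in the constant. ∎

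## 6 The cut formula in action

**The local exponent.** By Lemma 4.2, $D_k=p_k+\max\{2,d_k\}$ unless $k$ is a scalar node with a parent, in which case $D_k$ is strictly smaller. So for a graph with an edge, the exponent in (1) is optimal if and only if $d_{\rm loc}$ is attained at a node with $d_k\ge2$. For $1\to2$ with $d_1=d_2=3$, the rate is exactly $n^{-1/6}$.

**Markov chains.** For a chain with common state dimension $d$, formula (4) gives $\tau_k=1/(k-1)$ for $k\ge2$. The minimax rates are as follows.

| State dimension | $K=2$ | $K\ge3$ |
|---|---|---|
| $d=1$ | $(\log n/n)^{1/2}$ | $n^{-(K-1)/(3K-4)}$ |
| $d=2$ | $n^{-1/4}$ | $(\log n/n)^{1/4}$ |
| $d\ge3$ | $n^{-1/(2d)}$ | $n^{-1/(2d)}$ |

The scalar exponents $2/5,\ 3/8,\ 4/11,\dots$ decrease to $1/3$ without reaching it. A tree directed away from its root has the rate of its longest branch.

**Higher-order chains.** Let the variables be scalar, let each node have its $s$ nearest predecessors as parents, and consider a node $k>s$. If $d(\partial R)=c<s$, then $R\cup\partial R$ contains every node before $k$, since otherwise the largest omitted node would have a child in $R\cup\{k\}$. The ratio in (4) is then $(s-c)/(k-1-c)$, which is largest at $c=0$. Hence, for $K\ge\max\{3,s+1\}$,
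$$\mathfrak R_n\asymp n^{-1/D},\qquad D=s+2-\frac s{K-1}.$$

**A bottleneck.** Take a scalar chain of length $T\ge2$ ending at $w$, and add scalar nodes $u,v,y$ with edges $w\to u$, $w\to v$, $u\to v$, $u\to y$ and $v\to y$. At $y$, the set $R=\{u,v\}$ has $\partial R=\{w\}$ and gives the ratio $1/2$. The full ancestral set gives $2/(T+2)$, and no singleton has a boundary of size one. Thus $\tau_y=1/2$ and $D_y=7/2$, while all other nodes have $D_k\le3$. The rate is $n^{-2/7}$ for every $T\ge2$. A second-order chain has the same value $d_{\rm loc}=4$, but its exponent tends to $1/4$ as its length grows.

## 7 Discussion

Theorem 5.1 gives the minimax Wasserstein risk for Bayesian networks with Lipschitz kernels on an arbitrary DAG. An error in a kernel can sometimes be repaired cheaply by moving mass between nearby parent values. The ancestors make such a repair expensive by spreading those values apart, and the cuts limit how far they can do so. A logarithm appears when a whole range of scales is equally difficult.

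The theorem concerns a fixed graph, and we have not optimized the dependence of the constants on $K$. The linear programs have size polynomial in $n$, with a degree that depends on the total dimension. The least favorable distributions use discrete ancestors, and faster rates hold under stronger regularity, such as the total variation conditions of Bartl and Eckstein (2025). Our analysis does not cover higher-order Wasserstein losses or kernels that are only Hölder continuous.

## Appendix A. Supporting material

*Proof of Lemma 3.2.* We may assume $\delta>0$. Put $N=1/h$ and identify $\mathbb G$ with $\{0,\dots,N-1\}$. Extend $\phi$ by even reflection to the torus $(\mathbb Z/2N\mathbb Z)^q$. Adjacent values still differ by at most $2h$. Expand
$$\phi=\sum_\xi\widehat\phi(\xi)\,e_\xi,\qquad e_\xi(x)=e^{\mathrm i\pi\xi\cdot x/N},\qquad\xi\in\{-N+1,\dots,N\}^q.$$
Apply Parseval's identity to $\phi$ and to its first differences. Since $|e^{\mathrm i\pi\xi_\alpha/N}-1|\ge2h|\xi_\alpha|$, we obtain
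$$\sum_\xi(\delta^{-2}+\|\xi\|_2^2)\,|\widehat\phi(\xi)|^2\le q+1.$$
For each $\xi$, we also have $E\,|\sum_i\varepsilon_i\int e_\xi\,dw_i|^2\le\sum_i|w_i|^2$. By Cauchy–Schwarz and Jensen's inequality, the expected supremum is at most
$$\Big((q+1)\sum_i|w_i|^2\sum_\xi\frac1{\delta^{-2}+\|\xi\|_2^2}\Big)^{1/2}.$$
The sum over $\xi$ is $\lesssim\delta^2+\sum_{l=1}^Nl^{q-1}/(\delta^{-2}+l^2)\lesssim\Omega_q(\delta)$. ∎

*Proof of Lemma 3.3.* Fix a nonzero $\zeta\in C_c^\infty((0,1))$ and let $\psi(y)=\prod_\alpha\zeta''(y_\alpha)$.

We begin with a one-dimensional estimate. Suppose that $b_0,\dots,b_{J-1}$ are functions on $[0,1]$ with $|b_j|\lesssim1$ and $\mathrm{Lip}(b_j)\lesssim1/\rho_j$, and that $b_j$ has mean zero on every dyadic interval of length $\rho_j$. Then
$$\Big\|\sum_jb_j\Big\|_{L^4}\lesssim\sqrt J.\tag{23}$$
To prove this, write $\rho_j=2^{-l_j}$ and let $E_l$ average over dyadic intervals of length $2^{-l}$. We have $b_j=\sum_{s\ge1}(E_{l_j+s}-E_{l_j+s-1})b_j$, and the $s$th term is uniformly $\lesssim2^{-s}$. For fixed $s$, these terms form a martingale difference sequence in $j$. By Azuma's inequality, their sum has $L^4$ norm $\lesssim2^{-s}\sqrt J$. Summing over $s$ gives (23).

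Now fix $y_1,\dots,y_{q-1}$. Consider the contribution of scale $\rho_j$ to $g_\sigma$, or to a first derivative of $u_\sigma$, as a function of $y_q$. On each dyadic interval of length $\rho_j$, it is a rescaled linear combination of $\zeta',\zeta'',\zeta'''$ with bounded coefficients. It therefore vanishes near the endpoints and has mean zero. Thus $g_\sigma=0$ at $y_q=1$, and (23) gives
$$\int_0^1|g_\sigma|\,dy_q\lesssim\sqrt J,\qquad\|\nabla u_\sigma\|_{L^4}\lesssim\sqrt J.$$
The contribution of scale $\rho_j$ to $\Delta u_\sigma$ or $\nabla g_\sigma$ is $\lesssim1/\rho_j$. Summing the geometric series completes part 1.

For part 2, write $u=u_\sigma-u_{\sigma'}=\sum_ju_j$, with one term for each scale. Let $H_j$ be the total volume of the cubes of side $\rho_j$ on which the signs differ, so that $\sum_jH_j=JH(\sigma,\sigma')$. With Euclidean norms on gradients, $\|\nabla u_j\|_{L^2}^2=4\|\nabla\psi\|_{L^2}^2H_j$. For $j<j'$,
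$$\Big|\int\nabla u_j\cdot\nabla u_{j'}\Big|=\Big|\int u_{j'}\,\Delta u_j\Big|\lesssim2^{-(j'-j)s_0}H_{j'},$$
with a constant independent of $s_0$. For $s_0$ large enough, it follows that
$$\|\nabla u\|_{L^2}^2\ge cJH(\sigma,\sigma'),\qquad c=2\|\nabla\psi\|_{L^2}^2.$$

We use the Lipschitz truncation theorem (Acerbi and Fusco, 1988; Evans and Gariepy, 1992, Section 6.6.3). It states that for $u\in W^{1,4}(\mathbb R^q)$ and $\Lambda>0$, there is a $C_q\Lambda$-Lipschitz function $\tilde u$ that equals $u$ outside a set $U$ of volume at most $C_q\Lambda^{-4}\|u\|_{W^{1,4}}^4$.

Take $\Lambda=\lambda\sqrt J$, so that $\mathrm{vol}(U)\lesssim\lambda^{-4}$. Clipping $\tilde u$ at $\pm\|u\|_\infty$ preserves both properties and gives $|\tilde u|\lesssim\rho$. Since $\nabla\tilde u=\nabla u$ almost everywhere outside $U$, integration by parts and Hölder's inequality give
$$-\int\tilde u\,\Delta u=\int\nabla\tilde u\cdot\nabla u\ge\|\nabla u\|_{L^2}^2-\int_U\big(\|\nabla u\|_2^2+C\lambda\sqrt J\,\|\nabla u\|_2\big)\ge cJH(\sigma,\sigma')-C'J\lambda^{-2}.$$
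Choose the constant $\lambda$ so that $C'\lambda^{-2}\le c/8$, and set $v=-\tilde u$. ∎
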